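# Correlated Inputs in the Ranking Region of the Two-Way Multiple Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ranking region of Ponniah and Xie is known to be achievable for product input distributions, whereas one-way decode-forward allows every joint distribution. We determine how far this restriction can be relaxed for finite alphabets. Call a distribution *commuting* if every prefix and suffix of the inputs that overlap in at most one node are independent given their Gács–Körner common part. We evaluate the region after adjoining to each input the common part at its position, which changes nothing for Markov or strictly positive distributions. For a commuting distribution the region is achievable on every channel. For every other distribution, once the two sources are given independent private symbols, there is a channel on which no code attains it. The sum-rate shortfall can approach Wyner's common information minus mutual information. This is the exact worst case when only two adjacent inputs are dependent. A family of examples loses a factor approaching two. As an application, we find the capacity region of the degraded Gaussian multiple-relay channel with separately received hop-by-hop return links.

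## I. Introduction

Terminals that exchange messages through a chain of relays can draw on two gains. A relay that has decoded both messages can serve both directions with one codeword. Nodes that hold the same message can correlate their inputs, as in beamforming. This paper asks how far the two gains can be combined in the two-way multiple relay channel (TWMRC).

For one-way traffic, decode-forward works with any joint input distribution [2], [3]. For two-way traffic with one relay, there is a coherent scheme [4], a scheme with independent inputs [5], and a combination of the two [6]. A second relay introduces a deadlock between the opposing flows [7]. Ponniah and Xie [1] handled it for any number of relays by ranking the nodes. Their theorem assumes a product distribution, as does their later flow decomposition [8].

The channel is memoryless, with $M\ge3$ nodes and law $p(y_1,\dots,y_M|x_1,\dots,x_M)$. Nodes $1$ and $M$ exchange independent uniform messages $W_1,W_M$ at rates $R_1,R_M$. Each input may be any function of the node's past outputs and of its message, if it has one. Thus sources may adapt and relays need not decode. The capacity region is the closure of the rate pairs attainable with vanishing average error. We call its points achievable and write $C_{\rm sum}$ for its largest sum rate. Logarithms are binary, and alphabets are finite except in the Gaussian model.

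The one-way theorem of [3] states that, for any joint distribution, $(R_1,0)$ is achievable if

$$R_1\le I(X_{<i};Y_i|X_{\ge i}),\qquad i=2,\dots,M. \tag{1}$$

The two-way theorem cannot be extended so freely.

**Example 1.** Let $M=3$, with powers $4,4,3$. Node 1 receives $X_2+Z_1'$, node 2 receives $(X_1+Z_1,\ X_3+Z_2')$, and node 3 receives $X_1+X_2+Z_1+Z_2$. The noises are independent Gaussians of variance $1$, except that $Z_2$ has variance $3$. Take Gaussian inputs, with correlation coefficient $1/2$ between $X_1$ and $X_2$ and with $X_3$ independent. Then $(1,1)$ meets the constraints of [1], and the cut-set bound, with equality. By Theorem 4 below, it lies outside the capacity region.

Our main contribution is a necessary and sufficient condition on the input distribution. Sufficiency comes from a code with one layer for each *interval* of nodes. Necessity comes from a construction that turns any violation of the condition into a converse for all codes. The interval code also gives a capacity region that extends the one-way Gaussian results of [2], [9].

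Several ingredients are borrowed. Independent auxiliaries shared by sets of encoders go back to Han [10], and the closest relaying scheme is the one-relay code of [6]. Our decoding order follows [1]. Shannon's outer bound for the two-way channel is known to be loose in general [11], [12], and our converses use the dependence-balance idea of Hekstra and Willems [12].

Section II defines commuting distributions, Section III states the results, Sections IV–VII prove them, and Section VIII concludes.

## II. Commuting Distributions

The *common part* $A\wedge B$ is the finest random variable that is a function of $A$ and also a function of $B$ [13]. For $1\le a\le b\le M$, put

$$V_{ab}:=X_{\le a}\wedge X_{\ge b},\qquad X_i^*:=V_{ii}.$$

The distribution $p(x_1,\dots,x_M)$ is *commuting* if

$$I(X_{\le a};X_{\ge b}|V_{ab})=0\qquad\text{for all }a\le b. \tag{2}$$

This says that conditional expectations given the prefix and the suffix commute, a condition familiar from two-parameter martingales [15].

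The input $X_i$ is always a function of $X_i^*$. The two are equivalent if $p$ is strictly positive, or if $p$ is *Markov*, meaning that $X_1-\cdots-X_M$ is a Markov chain. In all cases $X^*_{\le a}$ is equivalent to $X_{\le a}$, and $X^*_{\ge b}$ to $X_{\ge b}$.

**Example 2.** A strictly positive distribution commutes only if it is a product, because $V_{a,a+1}$ is constant. The inputs $X_i=(E_{i-1},E_i)$, with $E_0,\dots,E_M$ independent, commute.

**Example 3.** Let $X_1,X_3$ be uniform bits that differ with probability $1/4$, and let $X_2=(X_1,X_3)$. All dependence between neighbors is carried by a common part, but (2) fails for $(a,b)=(1,3)$.

Wyner's common information $C_W(A;B)$ is the minimum of $I(Q;A,B)$ over all $Q$ that make $A$ and $B$ conditionally independent. A finite $Q$ attains it [14]. We measure the failure of (2) by

$$\delta(A;B):=C_W(A;B)-I(A;B),\qquad \Delta(p):=\max_{a\le b}\delta(X_{\le a};X_{\ge b}).$$

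For an optimal $Q$, the chain rule gives

$$\delta(A;B)=I(Q;A|B)+I(Q;B|A). \tag{3}$$

By a classical argument, $\Delta(p)=0$ exactly when $p$ commutes. Put $V=A\wedge B$, so that $I(A;B)=H(V)+I(A;B|V)$. If $I(A;B|V)=0$, take $Q=V$. Conversely, if (3) vanishes, the law of $Q$ given $(A,B)$ is a function of $A$ and of $B$, hence of $V$. Then $I(A;B)=I(Q;A,B)\le H(V)$, so $I(A;B|V)=0$.

## III. Main Results

We first write the region of [1] in a convenient form. A *ranking* $\bar r$ gives the nodes distinct ranks $1,\dots,M$ so that the nodes of rank at most $k$ form an interval for every $k$. These are the valid rank assignments of [1]. Let $L(j)$ be the set of nodes ranked below $j$.

Fix a node $i$. If $i$ is a relay, let $[l,m]$ be the interval of nodes whose rank is at most the larger of the ranks of $i-1$ and $i+1$. If $i$ is a source, let $[l,m]=[1,M]$. Define endpoints $c_j$ as follows.

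- For $j<i$, let $c_j=m$ if $j\ge l$. Otherwise let $c_j$ be the right end of $L(j)$. Thus $c_j\ge i$.
- For $j>i$, let $c_j=l$ if $j\le m$. Otherwise let $c_j$ be the left end of $L(j)$. Thus $c_j\le i$.

For an interval $J\ni i$, put $h(J):=H(Y_i|X_J^*)$, and define

$$\begin{aligned}
F_i&:=\sum_{j<i}\big(h([j+1,c_j])-h([j,c_j])\big),\\
G_i&:=\sum_{j>i}\big(h([c_j,j-1])-h([c_j,j])\big),\\
S_i&:=h(\{i\})-h([1,M]).
\end{aligned} \tag{4}$$

Let $\mathcal R(p,\bar r)$ be the set of nonnegative pairs satisfying

$$R_1\le F_i\ \ (i>1),\qquad R_M\le G_i\ \ (i<M),\qquad R_1+R_M\le S_i\ \ (1<i<M).$$

These are the constraints of [1, Theorem 1], expanded by the chain rule, with non-strict inequalities and with $X^*$ in place of $X$.

**Theorem 1.** *If $p$ is commuting, then $\mathcal R(p,\bar r)$ is achievable for every channel and every ranking.*

A *padding* of $p$ replaces $X_1$ and $X_M$ by $(X_1,D_1)$ and $(X_M,D_M)$, where $D_1,D_M$ are uniform bit strings independent of each other and of $X$. Padding preserves both product and commuting distributions. A converse needs some such allowance, since constant source inputs reduce the region to the origin whatever the relays do.

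**Theorem 2.**

*(a) For every $p$ and $\varepsilon>0$, there are a padding $p'$, a channel, and a pair lying in $\mathcal R(p',\bar r)$ for every ranking, such that*

$$R_1+R_M\ge C_{\rm sum}+\Delta(p)-\varepsilon .$$

*Each of the two rates is achievable alone.*

*(b) Suppose $p=p(x_a,x_{a+1})\prod_{j\ne a,a+1}p(x_j)$ for some $a$. Then for every padding $p'$, channel and ranking, all pairs in $\mathcal R(p',\bar r)$ satisfy $R_1+R_M\le C_{\rm sum}+\Delta(p)$.*

Theorems 1 and 2(a) give the characterization.

**Corollary.** *The regions $\mathcal R(p',\bar r)$ are achievable for all paddings $p'$ of $p$, all channels and all rankings if and only if $p$ is commuting. Among strictly positive distributions, only the product distributions have this property.*

The relative loss can be large even without padding.

**Theorem 3.** *For every $M\ge3$ and prime power $q$, there are a Markov distribution $p$ and a deterministic channel with $(\log q,\log q)\in\mathcal R(p,\bar r)$ for every ranking and $C_{\rm sum}\le\log q+5$. Conversely, for every Markov $p$ and every channel, half of any pair in $\mathcal R(p,\bar r)$ is achievable.*

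Finally, consider the following Gaussian channel. Node $i$ has expected average power at most $P_i>0$. It observes $Y_i^f$ if $i>1$ and $Y_i^b$ if $i<M$, where

$$Y_{i+1}^f=\sum_{j\le i}(X_j+Z_j),\qquad Y_i^b=X_{i+1}+Z_i'. \tag{5}$$

The noises are independent centered Gaussians of positive variance. Put $n_i=\operatorname{Var}(Z_1+\dots+Z_i)$ and $n_i'=\operatorname{Var}Z_i'$. The forward direction is the degraded channel of [9], and the same inputs drive the return links. Let $C(x)=\frac12\log(1+x)$.

**Theorem 4.** *The capacity region of (5) consists of the pairs $(C(\alpha),C(\beta))$, $\alpha,\beta\ge0$, for which the recursion*

$$s_1=P_1,\qquad s_{i+1}=s_i+P_{i+1}+2\sqrt{(s_i-\alpha n_i)(P_{i+1}-\beta n_i')} \tag{6}$$

*satisfies $s_i\ge\alpha n_i$ and $P_{i+1}\ge\beta n_i'$ for all $i<M$.*

In Example 1, $\alpha=\beta=3$ gives $s_2=10<12=\alpha n_2$. So this region can be strictly smaller than the cut-set bound.

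**Example 4.** Let $P_i=n_i'=1$ and $n_i=i^2$. For $\alpha=1/8$ and $\beta=1/2$, induction in (6) gives $s_i\ge i^2/4$. Hence $(C(1/8),C(1/2))$ is achievable for every $M$. For every product distribution, the constraint at node $M$ forces $R_1\le C(1/(M-1))$. The product restriction thus costs a factor of order $M$ in the forward rate.

## IV. Proof of Theorem 1

A *layering* is a family of independent random variables $U_{ab}$, one for each interval $[a,b]\subseteq[1,M]$, such that $X_i$ is a function of

$$\hat X_i:=(U_{ab}:a\le i\le b).$$

For an interval $J$, the tuple $\hat X_J$ consists of the layers whose intervals meet $J$.

**Lemma 1.** *A commuting distribution has a finite layering with $H(Y_i|\hat X_J)=H(Y_i|X_J^*)$ for every channel, node $i$ and interval $J$.*

*Proof.* If $[a',b']\supseteq[a,b]$, then $V_{a'b'}$ is a function of $V_{ab}$. Call $\Pi=(V_{a-1,b},V_{a,b+1})$ the parents of $V_{ab}$, where variables with an index out of range are constant. Since $V_{ab}$ and $V_{a,b+1}$ are functions of $X_{\ge b}$, (2) gives

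$$I(V_{ab};X_{<a}|\Pi)\le I(X_{\ge b};X_{<a}|V_{a-1,b})=0.$$

Since $V_{ab}$ is a function of $X_{\le a}$, and $V_{a-1,b}$ is a function of $X_{<a}$,

$$I(V_{ab};X_{>b}|\Pi,X_{<a})\le I(X_{\le a};X_{>b}|V_{a,b+1})=0.$$

So $V_{ab}$ is independent of $(X_{<a},X_{>b})$ given its parents.

List the intervals by decreasing length. An interval $[a',b']$ listed before $[a,b]$ has $a'<a$ or $b'>b$, so $V_{a'b'}$ is a function of $(X_{<a},X_{>b})$. We can therefore generate the $V_{ab}$ in this order, each as a function of its parents and a fresh independent finite variable $U_{ab}$.

The intervals meeting $J$ are closed under taking parents. Their $V$-variables are thus functions of $\hat X_J$, and together they are equivalent to $X_J^*$. In particular, $X_i$ is a function of $\hat X_i$. The other $V$-variables are functions of $X_J^*$ and of layers independent of $\hat X_J$. Hence $\hat X_J-X_J^*-X-Y_i$ is a Markov chain. ∎

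It remains to show that, for any layering, the region defined by (4) with $h(J)=H(Y_i|\hat X_J)$ is achievable. Take a pair in this region and multiply both rates by a factor slightly below one.

### A. Codebook Generation

Use blocks of $T$ channel uses. Source $s\in\{1,M\}$ has messages $w_s(1),\dots,w_s(B)$ of $TR_s$ bits each, and $w_s(t)$ is a known constant for other $t$. We add a number of blocks depending only on $M$ at each end, which costs no rate as $B\to\infty$.

For each block and each interval $[a,b]$, independently draw codewords $\mathbf u_{ab}(w_1,w_M)$ with i.i.d. entries distributed as $U_{ab}$. Omit the first index if $b=M$ and the second if $a=1$.

### B. Encoding

Put

$$\omega_j=2^{\operatorname{rank}(j)},\qquad d_b=\sum_{j<b}\omega_j,\qquad e_a=\sum_{j>a}\omega_j.$$

In block $t$, layer $[a,b]$ uses the codeword

$$\mathbf u_{ab}\big(w_1(t-d_b),\,w_M(t-e_a)\big).$$

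Node $i$ computes its input, symbol by symbol, from the layers containing $i$. A relay $i$ therefore needs $w_1$ only up to index $t-d_i$, and $w_M$ only up to index $t-e_i$. Each source needs only its own messages.

### C. Decoding and the Analysis of the Probability of Error

Each receiver groups the layers in its own way. Node $i$ forms the *bundles*

$$\Lambda_j=(U_{aj})_{a\le j}\quad(j<i),\qquad \Lambda_j=(U_{jb})_{b\ge j}\quad(j>i).$$

The bundles and $\hat X_i$ are mutually independent. For an interval $J\ni i$, the tuple $\hat X_J$ consists of $\hat X_i$ and the bundles indexed by $J\setminus\{i\}$. Thus node $i$ sees a channel with independent inputs.

Let $i$ be a relay. By symmetry, assume that $i-1$ outranks $i+1$, so that $l=i-1$. For $i\le k\le m$, put

$$\phi_k=\sum_{j<i-1}\big(h(L(j))-h(L(j)\cup\{j\})\big)+h([i,k])-h([i-1,k]).$$

Then $F_i=\phi_m$ and, by telescoping, $G_i=S_i-\phi_i$. As in [1, Lemma 1], take the least $k\in[i+1,m]$ for which the unscaled pair has $R_1\le\phi_k$. That pair satisfies

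$$R_1\le\phi_k,\qquad R_M\le S_i-\phi_{k-1},\qquad R_1+R_M\le S_i. \tag{7}$$

For $k=i+1$, the middle inequality is $R_M\le G_i$. Otherwise it follows from $R_1>\phi_{k-1}$ and the sum constraint.

*Timing.* Let $\theta=\omega_{i-1}-\sum_{\nu=i+1}^k\omega_\nu$. This is positive, since the subtracted terms are distinct smaller powers of two. At step $s$, the relay decodes $w_1(s-d_i)$ and $w_M(s-\theta-e_i)$. Bundle $j$ carries the first of these if $j<i$, and the second if $j>i$, in block $s-\tau_j$, where

$$\tau_j=\sum_{\nu=j}^{i-1}\omega_\nu\quad(j<i),\qquad \tau_j=\theta+\sum_{\nu=i+1}^{j}\omega_\nu\quad(j>i).$$

We have $\tau_{i-1}=\tau_k$. For $k<j\le m$, we have $0<\tau_j-\tau_k<\omega_{i-1}$. For $j\notin[i-1,m]$, the difference $\tau_j-\tau_k$ is a sum of distinct powers of two of which $\omega_j$ is the largest, so it lies in $[\omega_j,2\omega_j)$. In order of increasing $\tau_j$, the bundles are therefore

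$$i+1,\ \dots,\ k-1,\ \{k,\,i-1\},\ k+1,\ \dots,\ m,\ \text{then the rest by increasing rank.} \tag{8}$$

Step $s$ is performed after block $s-\tau_{i+1}$. Its results are first needed in blocks $s$ and $s-\theta$. Since $\tau_{i+1}>\theta>0$, the scheme is causal.

*Side information.* Every block $t$ used at step $s$ has $t<s-\theta$. Earlier steps have thus supplied $w_1$ up to index $t-d_i$ and $w_M$ up to index $t-e_i$. This covers all indices in $\hat X_i$, the $w_M$-indices of the left bundles, and the $w_1$-indices of the right bundles. In block $s-\tau_j$, the remaining index of each bundle preceding $j$ in (8) also belongs to an earlier step.

The relay looks for the unique candidate pair such that, in every block $s-\tau_j$, the bundles carrying the candidate are jointly typical with $\hat X_i$, the preceding bundles and the output.

*Errors.* Up to the first error, the network behaves as if all earlier decisions were supplied correctly. It suffices to analyze that idealized network, in which blocks are independent given the messages. The true pair passes with probability tending to one.

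A wrong index replaces every codeword of the affected bundles by an independent one. Multiply the resulting typicality probabilities over the blocks, in the order (8). Up to an arbitrarily small slack, a wrong candidate passes with probability at most $2^{-TE}$, where

- $E=\phi_k$ if only its $w_1$-index is wrong;
- $E=S_i-\phi_{k-1}$ if only its $w_M$-index is wrong;
- $E=S_i$ if both are wrong.

In the second case, the bundles $i+1,\dots,k-1$ contribute $h(\{i\})-h([i,k-1])$. The bundles $k,\dots,m$ contribute $h([i-1,k-1])-h([i-1,m])$, and each $j>m$ contributes its term of $G_i$. By (7), the scaling and the union bound, the error probability vanishes. A message of rate zero has no wrong values.

Node $M$ knows every $w_M$. It uses the bundles $M-1,\dots,1$ in the same way, each in its own block, and obtains the exponent $F_M$. Node 1 is symmetric. ∎

## V. Proof of Theorem 2

### A. The Channel

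Choose $(a,b)$ attaining $\Delta(p)$, and put $A=X_{\le a}$ and $B=X_{\ge b}$. We may exclude $(1,1)$ and $(M,M)$, where $\delta=0$. Let $\mathcal P$ be the set of product distributions on the product of the alphabets of $A$ and $B$. We first find a reward that favors $p$ over all of $\mathcal P$.

**Lemma 2.** *There are a function $g\ge0$ and a constant $c$ such that*

$$H_\pi(A,B)+\mathbb E_\pi g(A,B)\le c\qquad\text{for all }\pi\in\mathcal P, \tag{9}$$

$$H_p(A|B)+H_p(B|A)+\mathbb E_p g(A,B)\ge c+\Delta(p)-\varepsilon. \tag{10}$$

*Proof.* Consider the convex hull of $\{(\pi,y):\pi\in\mathcal P,\ y\le H_\pi(A,B)\}$. It is closed, and it projects onto the whole probability simplex. By the definition of $C_W$, its height above the law of $(A,B)$ under $p$ is $H_p(A,B)-C_W(A;B)$.

Separate the point $\varepsilon$ higher from this set. The separating hyperplane is not vertical. It gives a function $\psi$ with $\mathbb E_\pi\psi\ge H_\pi(A,B)$ on $\mathcal P$ and

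$$\mathbb E_p\psi\le H_p(A,B)-C_W(A;B)+\varepsilon.$$

Put $c=\max\psi$ and $g=c-\psi$, and use $H(A|B)+H(B|A)=H(A,B)-I(A;B)$. ∎

Our rate pair is

$$\rho_1=H_p(A|B)+\mathbb E_p g,\qquad \rho_M=H_p(B|A).$$

Let the pads have $\ell$ bits, where $\ell>\max\{\max g,\ \rho_1+\rho_M\}$. The channel draws a bit $\Theta$ equal to $1$ with probability $g(A,B)/\ell$, and forms

$$Z=(A,\ B,\ \Theta,\ \Theta D_1).$$

Every node receives $Z$. Node $i$ also receives $D_1$ if $i<b$, and $D_M$ if $i>a$.

### B. The Pair Lies in Every Region

If $1<i<b$, the term $j=1$ of $F_i$ is at least $\ell$. Now let $i\ge b$. Since $c_j\ge b$, the variable $B$ determines $X_{>c_j}$. The pads are independent of $X$, so the $j$th term of $F_i$ is at least

$$I(X_j^*;A,B|X^*_{[j+1,c_j]})\ge I(X_j;A,B|X_{>j}).$$

For $j=1$, the output $(\Theta,\Theta D_1)$ contributes at least a further $\ell\Pr(\Theta=1)=\mathbb E_pg$. Summing over $j<b$ gives $F_i\ge\rho_1$. The mirror argument, without the reward, gives $G_i\ge\rho_M$ for all $i<M$.

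A relay that receives a pad has $S_i\ge\ell$. The only other case is $i=a=b$. There $X_i^*$ is a function of $A$ and of $B$, so

$$S_i\ge H(A,B|X_i^*)+\mathbb E_pg\ge\rho_1+\rho_M.$$

The bound on $F_i$ also holds if every $c_j$ is replaced by $M$, which gives (1). Hence $(\rho_1,0)$ is achievable, and likewise $(0,\rho_M)$.

### C. The Converse

Take any code of length $N$. By induction on $t$, the inputs of nodes $1,\dots,a$ at time $t$ are functions of $(W_1,Z^{t-1})$. Those of nodes $b,\dots,M$ are functions of $(W_M,Z^{t-1})$. If $a=b$, the input of that node depends on $Z^{t-1}$ alone. Inputs strictly between $a$ and $b$ affect no output.

Therefore $\Pr(z_t|w_1,w_M,z^{t-1})$ is a function of $(w_1,z^t)$ times a function of $(w_M,z^t)$. It follows that $W_1$ and $W_M$ are independent given $Z^t$, for every $t$. In particular, the law of $(A_t,B_t)$ given $z^{t-1}$ lies in $\mathcal P$.

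Each source observes a function of its own message and $Z^N$. Fano's inequality and (9) give

$$\begin{aligned}
N(R_1+R_M)-o(N)&\le I(W_1;Z^N|W_M)+I(W_M;Z^N|W_1)\\
&=I(W_1,W_M;Z^N)\\
&\le\sum_t\big(H(A_t,B_t|Z^{t-1})+\mathbb E g(A_t,B_t)\big)\le Nc.
\end{aligned}$$

The equality uses $I(W_1;W_M|Z^N)=0$. In the next step, $\Theta_t$ is independent of the messages and the past given $(A_t,B_t)$, and $H(\Theta_tD_{1t}|\Theta_t)\le\mathbb Eg(A_t,B_t)$. Thus $C_{\rm sum}\le c$, and (10) proves part (a).

### D. Tightness for Two Adjacent Inputs

Let $Q$ attain $C_W(X_a;X_{a+1})$, with $(Q,X_a,X_{a+1})$ independent of the other inputs and of the pads. Put

$$\lambda=I(Q;X_a|X_{a+1}),\qquad \mu=I(Q;X_{a+1}|X_a).$$

Independent inputs do not change $\delta$, so (3) gives $\lambda+\mu=\delta(X_{\le a};X_{>a})\le\Delta(p)$. From here on, $X$ includes the pads.

Append $Q$ to inputs $a$ and $a+1$, and let the channel ignore it. The new distribution is Markov and commuting, so Theorem 1 applies.

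At a node $i\le a$, the quantity $h(J)$ changes only when $J=[j,a]$. It then decreases by

$$\eta_j=I(Q;Y_i|X_{[j,a]})\le\mu.$$

Since $X_{j-1}$ is independent of $(Q,X_{[j,a]})$, we have $\eta_{j-1}\ge\eta_j$. So no term of $F_i$ decreases. In $G_i$, only the term $j=a+1$ can decrease, by at most $\mu$. The bound $S_i$ also decreases by at most $\mu$. Symmetrically, at a node $i>a$, the bound $G_i$ does not decrease, while $F_i$ and $S_i$ lose at most $\lambda$.

Given a pair in the old region, any nonnegative pair below $((R_1-\lambda)^+,(R_M-\mu)^+)$ with sum $(R_1+R_M-\lambda-\mu)^+$ therefore lies in the new region. This proves part (b). ∎

## VI. Proof of Theorem 3

We use a standard example of mutual information that is not common information [16]. Node 1 sends a point of $\mathbb F_q^2$, and node 2 sends a nonvertical line. Let $Z=(X_1,X_2)$ if the point lies on the line, and let $Z$ be an erasure otherwise. Node $M$ has $q^2$ input symbols, and any other inputs are constant. Put $Y_1=Z$ and $Y_i=(Z,X_M)$ for $i>1$.

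Under $p$, the pair $(X_1,X_2)$ is a uniform incident pair, and $X_M$ is uniform and independent of it. The term $j=1$ of every $F_i$ equals $\log q$, and so does $G_1$. At a relay, $G_i$ and $S_i$ are at least $2\log q$. Hence $(\log q,\log q)$ lies in every region.

Every random incident pair $(A,B)$ satisfies

$$2H(A|B)+2H(B|A)-H(A,B)\le\log q+1. \tag{11}$$

We prove this by the usual entropy count of four-cycles (see [17]). Draw a conditionally independent copy $B'$ of $B$ given $A$. Then draw a conditionally independent copy $A'$ of $A$ given $(B,B')$. We have

$$\begin{aligned}
H(A,B,A',B')&=2H(A,B,B')-H(B,B')\\
&\ge 2H(A)+4H(B|A)-2H(B)\\
&=2H(A|B)+2H(B|A).
\end{aligned}$$

Distinct lines share at most one point, so $A'=A$ or $B'=B$. Given $(A,B)$, there are thus at most $2q$ values of $(A',B')$, which proves (11).

In any code, $X_{1t}$ is a function of $(W_1,Z^{t-1})$, and $X_{2t}$ is a function of $(W_M,Z^{t-1})$. Put $\Gamma=H(Z^N|W_1)+H(Z^N|W_M)$. Fano's inequality gives $N(R_1+R_M)\le\Gamma+o(N)$. The messages are independent and determine $Z^N$, so $\Gamma\ge H(Z^N)$. Consequently

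$$\Gamma\le2\Gamma-H(Z^N)\le\sum_t\big(2H(Z_t|X_{1t},Z^{t-1})+2H(Z_t|X_{2t},Z^{t-1})-H(Z_t|Z^{t-1})\big).$$

Conditioning on whether $Z_t$ is erased costs at most $4$ bits in each summand. The rest is bounded by (11). Hence $C_{\rm sum}\le\log q+5$.

For the last assertion, the Markov property gives

$$I(X_j;Y_i|X_{[j+1,c_j]})\le I(X_j;Y_i,X_{>c_j}|X_{[j+1,c_j]})=I(X_j;Y_i|X_{>j}).$$

So $R_1\le F_i$ implies (1), and $(R_1,0)$ is achievable. The same holds for $(0,R_M)$, and time sharing gives half the pair. ∎

## VII. Proof of Theorem 4

Write $\Sigma_i=X_1+\dots+X_i$ and $n_0=0$.

### A. Achievability

Lowering $\alpha$ does not decrease any $s_i$. By closure, we may assume that $s_i>\alpha n_i$ for all $i<M$. Put $v_1=1$, $v_{M+1}=0$, and

$$v_{i+1}=v_i\,\frac{s_i-\alpha n_i}{s_i-\alpha n_{i-1}}\qquad(i<M).$$

Take independent layers $U_{ab}\sim\mathcal N(0,v_b-v_{b+1})$. For $a\le i$, the sum $E_{ai}=\sum_{b\ge i}U_{ab}$ has variance $v_i$ and is a function of $\hat X_i$.

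We construct the inputs inductively, together with variables $K_i$ that have two properties:

1. $K_i=\sum_{a\le i}\kappa_{ai}E_{ai}$ for some constants $\kappa_{ai}$, and $\operatorname{Var}K_i=s_i-\alpha n_{i-1}$.
2. $\Sigma_i-K_i$ is a linear combination of layers ending before $i$, with variance $\alpha n_{i-1}$.

Start with $X_1=K_1=\sqrt{P_1}\,E_{11}$. Given $K_i$, let $K_i'=\sum_{a\le i}\kappa_{ai}E_{a,i+1}$, which has variance $s_i-\alpha n_i$. Set

$$X_{i+1}=\sqrt{\frac{P_{i+1}-\beta n_i'}{s_i-\alpha n_i}}\;K_i'+\sqrt{\frac{\beta n_i'}{v_{i+1}}}\;E_{i+1,i+1},\qquad K_{i+1}=K_i'+X_{i+1}.$$

Then $X_{i+1}$ has power $P_{i+1}$, and (6) gives $\operatorname{Var}K_{i+1}=s_{i+1}-\alpha n_i$. The difference $K_i-K_i'$ uses only layers ending at $i$ and has variance $\alpha(n_i-n_{i-1})$. So both properties persist, and

$$\operatorname{Var}(\Sigma_i|\hat X_{i+1})=\alpha n_i,\qquad \operatorname{Var}(X_{i+1}|\hat X_i)=\beta n_i'.$$

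Given $\hat X_J$ with $J\ni i$, the unknown layers in $Y_i^f$ lie to the left of $J$, and those in $Y_i^b$ lie to its right. The two noises are independent. Thus $h(J)$, now a differential entropy, is a function of the left end of $J$ plus a function of its right end. For every ranking, (4) telescopes to

$$F_i=C(\alpha),\qquad G_i=C(\beta),\qquad S_i=C(\alpha)+C(\beta)$$

at the nodes where these bounds apply.

The code of Section IV now applies with typicality for densities. As usual, we back off the powers slightly and replace any block of excess power by zeros.

### B. Converse

Take a code of length $N$, and cut the network between $i$ and $i+1$. Let $\Omega$ consist of $W_1$ and the noise sequences $Z_j$ $(j\le i)$ and $Z_j'$ $(j<i)$. Let $\Omega'$ consist of $W_M$ and the other noise sequences. Let $T_t$ be the record of $(Y_{i+1}^f,Y_i^b)$ before time $t$.

At time $t$, the left inputs and $Y_{i+1}^f$ are functions of $(\Omega,T_t)$. The right inputs and $Y_i^b$ are functions of $(\Omega',T_t)$. Conditioning on a function of either pair cannot increase $I(\Omega;\Omega'|T_t)$, which is initially zero. Hence $\Sigma_{i,t}$ and $X_{i+1,t}$ are independent given $T_t$.

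Let $\sigma_i$, $u_i$ and $u_i'$ be the time averages of

$$\mathbb E\,\Sigma_{i,t}^2,\qquad \mathbb E\operatorname{Var}(\Sigma_{i,t}|T_t),\qquad \mathbb E\operatorname{Var}(X_{i+1,t}|T_t).$$

Node $M$ observes a function of $(\Omega',T_{N+1})$. The current forward noise is independent of $(W_1,\Omega',T_t,\Sigma_{i,t})$. Fano's inequality, the Gaussian entropy bound and Jensen's inequality give

$$NR_1-o(N)\le\sum_t I(W_1;Y^f_{i+1,t}|T_t,\Omega')\le N\,C(u_i/n_i).$$

Likewise $R_M\le C(u_i'/n_i')+o(1)$. Conditional independence and the Cauchy–Schwarz inequality give

$$\frac1N\sum_t\mathbb E\,\Sigma_{i,t}X_{i+1,t}=\frac1N\sum_t\mathbb E\big[\mathbb E(\Sigma_{i,t}|T_t)\,\mathbb E(X_{i+1,t}|T_t)\big]\le\sqrt{(\sigma_i-u_i)(P_{i+1}-u_i')}.$$

Now take a sequence of reliable codes at rates $(C(\alpha),C(\beta))$, and pass to a subsequence along which all these bounded averages converge. The limits satisfy

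$$\sigma_1\le P_1,\qquad \alpha n_i\le u_i\le\sigma_i,\qquad \beta n_i'\le u_i'\le P_{i+1},$$

$$\sigma_{i+1}\le\sigma_i+P_{i+1}+2\sqrt{(\sigma_i-\alpha n_i)(P_{i+1}-\beta n_i')}.$$

The right side increases with $\sigma_i$, so induction gives $s_i\ge\sigma_i\ge\alpha n_i$. The conditions of the theorem define a closed set, which completes the proof. ∎

## VIII. Concluding Remarks

One-way decode-forward can realize any joint distribution, because the suffixes of the inputs form a single nested family. Two-way traffic adds the family of prefixes. With padding allowed, the ranking region remains valid on every channel exactly when the two families commute.

This characterization concerns validity over all channels. It does not exclude using non-commuting inputs on a particular channel, and it does not say that ranking is optimal in general. We leave open the exact worst-case shortfall beyond the case of two adjacent dependent inputs, and the Gaussian capacity region when signals accumulate in both directions.
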